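# The worst-case bias of pseudolikelihood estimation of fully visible Boltzmann machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudolikelihood and maximum likelihood converge to the same Boltzmann machine when the data come from one. We ask how far apart they can be on arbitrary data, given only that the pseudolikelihood estimate is weakly coupled: at each of the $n$ units, the absolute values of its parameters sum to at most $w$. For $n\ge 8$ and $w\le c/\sqrt{\log n}$, the largest possible loss of log-likelihood per observation is of order $nw^6$. This law does not hold uniformly in $n$. For $w=(\log n)^{-1/13}$, we construct data on which maximum likelihood has log-loss $o(n)$, while pseudolikelihood has log-loss $(\log 2+o(1))n$, the same as fair coins.

## 1 Introduction

Let $p$ be any distribution on $\{-1,+1\}^n$, either a population or the empirical distribution of a sample. We fit to it a fully visible Boltzmann machine

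$$P(\mathbf x)=\frac1Z\exp\Big(\frac12\mathbf x^T\mathbf M\mathbf x+\mathbf b^T\mathbf x\Big),\tag{1}$$

where $\mathbf M$ is symmetric with zero diagonal. The *width* of the machine is $\max_i(|b_i|+\sum_j|m_{ij}|)$. Write $P_{ML}$ for the maximum likelihood fit and $P_{PL}$ for the maximum pseudolikelihood fit (Besag, 1975).

Hyvärinen (2006) proved that $P_{PL}=p$ when $p$ has the form (1), and that one-step contrastive divergence has the same fixed point as pseudolikelihood. For other $p$ the two fits generally differ. Carreira-Perpiñán and Hinton (2005) called the difference a bias, and found it to be small in simulations. We measure it by

$$\operatorname{bias}(p)=E\log P_{ML}-E\log P_{PL}=\mathrm{KL}(P_{ML}\,\|\,P_{PL}),\tag{2}$$

where $E$ is expectation under $p$. The two expressions agree because $P_{ML}$ has the first and second moments of $p$.

Later work established asymptotic normality (Nguyen and Wood, 2016), asymptotics under misspecification in fixed dimension (Liang and Jordan, 2008), and finite-sample guarantees for data from the model (Koehler et al., 2023; Daskalakis et al., 2025). The two fits coincide in some other families, such as the Gaussian one (Mardia et al., 2009). We know of no earlier result giving the worst-case size of (2).

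Let $B(n,w)$ be the supremum of (2) over all $p$ whose pseudolikelihood estimate exists and has width at most $w$. This is a condition on the output of the algorithm, so a user can check it. We prove that

$$cnw^6\le B(n,w)\le Cnw^6\qquad\text{for } n\ge8,\ 0<w\le c/\sqrt{\log n},$$

$$B(n,w)=(\log2+o(1))\,n\qquad\text{for }(\log n)^{-1/13}\le w=o(1).$$

The first line extends the agreement of the two estimators to all data, with an error of exactly the sixth order. The second shows that no such extension holds uniformly in the dimension, since the bias is then asymptotically as large as it could possibly be. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2 The two estimators on arbitrary data

Put $h_i=\mathbf m_i^T\mathbf x+b_i$ and $\varepsilon_i=x_i-\tanh h_i$. Up to a constant, the pseudolikelihood is the concave function $\sum_iE\{x_ih_i-\log\cosh h_i\}$. Its maximizers are the solutions of

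$$E\varepsilon_i=0,\qquad E\{\varepsilon_ix_j+\varepsilon_jx_i\}=0\quad(i\ne j).\tag{3}$$

Let $g$ be a polynomial of degree at most two on the cube. Write $\partial_ig$ for the affine function that multiplies $x_i$ in its multilinear form, and $\mathbf x^i$ for $\mathbf x$ with $x_i$ flipped. By (3), $\sum_iE\{\varepsilon_i\partial_ig\}=0$. Equivalently,

$$\sum_iE\{f_i(\mathbf x)\,[g(\mathbf x^i)-g(\mathbf x)]\}=0,\qquad f_i=\tfrac12(1-x_i\tanh h_i)>0.\tag{4}$$

**Proposition 1** *If (3) has a solution, then the covariance matrix $\Sigma$ of $p$ is nonsingular, the solution is unique, and $P_{ML}$ exists.*

Proof: If $u_0+\mathbf u^T\mathbf x$ vanishes almost surely, then (4) applied to its square gives $\mathbf u=0$. So $\Sigma$ is nonsingular, and the pseudolikelihood is strictly concave.

The likelihood has a maximizer unless some nonconstant quadratic $g\ge0$ vanishes almost surely (Barndorff-Nielsen, 1978). For such a $g$, (4) gives $g(\mathbf x^i)=0$ almost surely for every $i$. Each $\partial_ig$ then vanishes almost surely, hence identically, which is a contradiction. ∎

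## 3 Upper bound

In this section (3) holds for a machine of width at most $w$, where $w$ is smaller than a suitable absolute constant. We shall construct a distribution that is close to $P_{PL}$ and has almost the same first and second moments as $p$.

Let $\boldsymbol\mu=E\mathbf x$, and let $D$ be the diagonal matrix with entries $D_i=E\varepsilon_ix_i$. By (3), $|\mu_i|\le w$ and $|Ex_ix_j|\le w$ for $i\ne j$, so $|Ex_ih_i|\le w^2$. Using $|\tanh h-h|\le|h|^3/3$ and (3) again, we get

$$|1-D_i|\le2w^2,\qquad \operatorname{Cov}(\boldsymbol\varepsilon,\mathbf x)+\operatorname{Cov}(\mathbf x,\boldsymbol\varepsilon)=2D.\tag{5}$$

A subscript $I$ denotes restriction to a set $I$ of units.

**Proposition 2** *Suppose $\boldsymbol\varepsilon_I=D_IA\mathbf x_I-\mathbf e+\mathrm{const}$, where $A$ is symmetric and the random vector $\mathbf e$ satisfies $|e_i|\le\rho$. Then $W=A-(\Sigma_I)^{-1}$ satisfies $\operatorname{tr}(W\Sigma_IW)\le4|I|\rho^2$.*

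Proof: With $R=\operatorname{Cov}(\mathbf e,\mathbf x_I)$, (5) reads $D_IW\Sigma_I+\Sigma_IWD_I=R+R^T$. Multiply by $W$ and take traces. By Cauchy–Schwarz,

$$\tfrac12\operatorname{tr}(W\Sigma_IW)\le\operatorname{tr}(D_IW\Sigma_IW)=E\{\mathbf e^TW(\mathbf x_I-\boldsymbol\mu_I)\}\le\rho\sqrt{|I|\operatorname{tr}(W\Sigma_IW)}.\qquad∎$$

Given an ordering of the units, let $\ell_i$ be the least-squares affine predictor of $x_i$ from $x_1,\dots,x_{i-1}$ under $p$. Let $t_i$ be the conditional mean of $x_i$ given the same variables under $P_{PL}$. It is an average of $\tanh h_i$, so $|t_i|\le w$.

**Proposition 3** *We have $\operatorname{tr}\Sigma^{-1}\le2n$, and the units can be ordered so that $E\ell_i^2\le Cw^2$ for all $i$. For this ordering there are affine functions $\lambda_i(x_1,\dots,x_{i-1})$ such that*

$$|t_i-\lambda_i|\le Cw^3\ \text{ on the cube},\qquad\sum_iE(\ell_i-\lambda_i)^2\le Cnw^6.\tag{6}$$

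Proof: For any $I$, apply Proposition 2 with $A=D_I^{-1}$, $e_i=\tanh h_i$ and $\rho=w$. The $i$-th diagonal entry of $W\Sigma_IW$ is

$$((\Sigma_I)^{-1})_{ii}-2/D_i+\Sigma_{ii}/D_i^2=((\Sigma_I)^{-1})_{ii}-1+O(w^2).$$

Hence $\operatorname{tr}(\Sigma_I)^{-1}\le|I|(1+Cw^2)$, which gives the first claim.

The reciprocal of $((\Sigma_I)^{-1})_{ii}$ is the residual variance in the regression of $x_i$ on the rest of $I$. So every nonempty $I$ contains a unit whose predictor from the rest of $I$ has second moment at most $Cw^2$. Starting from the set of all units, put such a unit last, remove it, and repeat. This gives the ordering.

Next take all the units and $A=D^{-1}-\mathbf M$. Then

$$\boldsymbol\varepsilon=D(A\mathbf x-\mathbf b)-\mathbf e,\qquad e_i=\tanh h_i-D_ih_i,\qquad|e_i|\le3w^3.\tag{7}$$

By diagonal dominance, $A$ is positive definite, and the inverse of each of its principal submatrices has norm at most 2 on both $\ell_2$ and $\ell_\infty$. We compare the Gaussian laws $N(\boldsymbol\mu,\Sigma)$ and $N(A^{-1}\mathbf b,A^{-1})$. Since $-\log s\le1/s-1$, twice the divergence of the first from the second is at most

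$$\operatorname{tr}(A\Sigma)+\operatorname{tr}(A\Sigma)^{-1}-2n+(A\boldsymbol\mu-\mathbf b)^TA^{-1}(A\boldsymbol\mu-\mathbf b).$$

The first three terms sum to $\operatorname{tr}(A^{-1}W\Sigma W)$, which is at most $Cnw^6$ by Proposition 2. The last term has the same bound, because $A\boldsymbol\mu-\mathbf b=D^{-1}E\mathbf e$.

The successive conditional means of the first Gaussian are the $\ell_i$. Let $\lambda_i$ be those of the second, whose conditional variances are at most 2. By the chain rule, the divergence is at least $\frac14\sum_iE(\ell_i-\lambda_i)^2$. This proves the second part of (6).

Finally, fix $x_1,\dots,x_{i-1}$. For $j\ge i$, the conditional mean of $(A\mathbf x-\mathbf b)_j$ is zero under the second Gaussian. Under $P_{PL}$ it is $O(w^3)$ by (7), since $\varepsilon_j$ has conditional mean zero. Subtracting these two linear systems and inverting the submatrix of $A$ on $\{i,\dots,n\}$ gives the first part of (6). ∎

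We also need a crude bound on the maximum likelihood estimate.

**Proposition 4** *The absolute values of the parameters of $P_{ML}$ sum to at most $Cn^4$.*

Proof: Let $F$ be the exponent of $P_{ML}$ in (1), and put $g=\max F-F\ge0$. Then $Eg\le-E\log P_{ML}\le n\log2$. Since $1/4\le f_i\le3/4$, (4) gives $\sum_iEg(\mathbf x^i)\le3nEg$. As $2|\partial_iF|\le g(\mathbf x)+g(\mathbf x^i)$, it follows that $\sum_iE|\partial_iF|\le2n^2$.

Let $a$ be an affine function whose coefficients have absolute sum $S$. The bound $\operatorname{tr}\Sigma^{-1}\le2n$ gives $S^2\le Cn^2Ea^2\le Cn^2S\,E|a|$. Apply this to each $\partial_iF$ and sum over $i$. ∎

**Theorem 1** *For $n\ge2$ and $0<w\le c/\sqrt{\log n}$, we have $B(n,w)\le Cnw^6$.*

Proof: We draw the units one at a time with conditional means $\ell_i$. This is the conditional linear family of Qaqish (2003). Concentration will keep the means inside $[-1,1]$, much as in the walk of Alweiss et al. (2021).

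The innovations $\xi_i=x_i-\ell_i$ are centered and orthogonal under $p$, with variances $\delta_i=1-E\ell_i^2\ge1/2$. As affine functions on $\mathbb R^n$,

$$\ell_i=\mu_i+\sum_{j<i}c_{ij}\xi_j,\qquad\text{where}\quad\sum_{j<i}c_{ij}^2\le2E\ell_i^2\le Cw^2.\tag{8}$$

Define a random vector $\mathbf y\in\mathbb R^n$ as follows. If $|\ell_i(\mathbf y)|\le1$, let $y_i$ be a sign with conditional mean $\ell_i(\mathbf y)$. Otherwise let $y_i=\ell_i(\mathbf y)$. Write $E'$ for expectation over $\mathbf y$. The $\xi_i(\mathbf y)$ are martingale differences bounded by 2. Thus $|y_i|$ and $|\ell_i(\mathbf y)|$ are at most $C\sqrt n$, and Azuma's inequality gives

$$\Pr\{|\ell_i(\mathbf y)|>1\}\le\zeta:=2e^{-c_0/w^2}$$

for an absolute $c_0>0$. If the constant in the theorem is small enough, then $n^6\zeta\le w^6$.

The new innovation variances are $\delta_i'=E'(1-\ell_i^2)_+$. By (8),

$$\delta_i'-\delta_i=-\sum_{j<i}c_{ij}^2(\delta_j'-\delta_j)+E'(\ell_i^2-1)_+,$$

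so $\max_i|\delta_i'-\delta_i|\le Cn\zeta$. Therefore $\mathbf y$ has mean $\boldsymbol\mu$, its second moments are within $Cn\zeta$ of those of $p$, and $E'a^2\le2Ea^2$ for every affine $a$.

Let $q$ be the law of the binary vector that copies $\mathbf y$ until the first $i$ with $|\ell_i(\mathbf y)|>1$, and from that unit on uses the conditional means $t_i$. Its first and second moments are within $Cn^2\zeta$ of those of $p$. The divergence of a sign with mean $\ell$ from a sign with mean $t$ is at most $(\ell-t)^2/(1-t^2)$. The chain rule and (6) therefore give

$$\mathrm{KL}(q\,\|\,P_{PL})\le C\sum_iE'(\ell_i-\lambda_i)^2+Cnw^6\le Cnw^6.$$

The function $\log(P_{ML}/P_{PL})$ is quadratic, and Proposition 4 bounds its nonconstant coefficients. Hence

$$\operatorname{bias}(p)\le E_q\log\frac{P_{ML}}{P_{PL}}+Cn^6\zeta\le\mathrm{KL}(q\,\|\,P_{PL})+Cw^6\le Cnw^6.\qquad∎$$

## 4 Hiding correlations from pseudolikelihood

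Both lower bounds use one device. The equations (3) contain higher moments of the data, through the cubic term of $\tanh$. We can use these moments to cancel correlations that maximum likelihood has to reproduce.

Call a random vector $\mathbf z\in\{-1,0,1\}^N$ an *$(\eta,\rho)$-signal* if $\mathbf z$ and $-\mathbf z$ have the same law, $\Pr\{z_i=0\}=\eta$ for every $i$, and

$$E\{z_i\,\mathbf u^T\mathbf z\}\le\rho\,E\{|\mathbf u^T\mathbf z|\,1_{z_i=0}\}\qquad\text{for all } i \text{ and all }\mathbf u\text{ with }u_i=0.\tag{9}$$

**Proposition 5** *Let $\mathbf z$ be an $(\eta,\rho)$-signal, and suppose $0<J\le c\eta^4$ and $\rho\le c\eta^3J^3$. There is a data distribution on $4N$ units $x_{ia}$, with $i\le N$ and $a\le4$, such that:*

1. *its pseudolikelihood estimate has coupling $J$ between any two units with the same index $i$, and all other parameters zero;*
2. *$Ex_{ia}x_{ja}=Ez_iz_j$ for all $a$ and all $i\ne j$.*

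Proof: By (9) and the Hahn–Banach theorem in $L^1$, there are functions $r_i(\mathbf z)$ that vanish unless $z_i=0$ and satisfy

$$|r_i|\le\rho,\qquad Er_iz_j=Ez_iz_j\quad(j\ne i).\tag{10}$$

Replacing $r_i$ by its odd part, we may assume that it is odd.

Let $\pi$ be the machine on four units with all couplings equal to $J$ and $\mathbf b=0$. For $\mathbf y\in\{-1,+1\}^4$,

$$\tanh\Big(J\sum_{b\ne a}y_b\Big)=\kappa_1\sum_{b\ne a}y_b-\kappa_3\prod_{b\ne a}y_b,$$

where $\kappa_1=(\tanh J+\tanh3J)/4=O(J)$ and $\kappa_3=(3\tanh J-\tanh3J)/4=2J^3+O(J^5)$.

Take four independent copies $\mathbf z^1,\dots,\mathbf z^4$ of the signal, and put $r_i^a=r_i(\mathbf z^a)$. Let $O_i$ be the indicator that $z_i^1=\dots=z_i^4=0$. Given the copies, draw the blocks $(x_{i1},\dots,x_{i4})$ independently. If $O_i=0$, set $x_{ia}=z_i^a$ and replace zeros by independent fair signs. If $O_i=1$, give the block the value $\mathbf y$ with probability

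$$\frac1{16}+\frac{\pi(\mathbf y)-1/16}{\eta^4}+\frac1{16}\sum_a\sigma_i^a\prod_{b\ne a}y_b,\qquad\sigma_i^a=-\frac{r_i^a-\kappa_1\sum_{b\ne a}r_i^b}{\kappa_3\eta^3}.\tag{11}$$

These numbers sum to one, and the assumptions on $J$ and $\rho$ make them positive.

Without the last two terms of (11), a block would be uniformly distributed. Since $EO_i=\eta^4$ and $EO_i\sigma_i^a=0$, its actual marginal law is $\pi$. So the equations (3) that involve only one block hold at the stated parameters.

Because $\pi$ is even, the conditional mean of $x_{ia}$ given the copies is $z_i^a$. This proves the second claim. The conditional mean of $\varepsilon_{ia}$ is

$$\tilde z_i^a-\kappa_1\sum_{b\ne a}\tilde z_i^b+\kappa_3\prod_{b\ne a}z_i^b,\qquad\text{where}\quad\tilde z_i^b=z_i^b-\eta^{-3}O_ir_i^b.$$

Every term here is orthogonal to $z_j^{a'}$ for $j\ne i$ and any $a'$. For $\tilde z_i^{a'}$, this follows from (10) and independence of the copies. For $\tilde z_i^b$ with $b\ne a'$, change the sign of copy $a'$. For the product, change the sign of a copy other than $a$ and $a'$.

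Hence $E\varepsilon_{ia}x_{ja'}=0$, and all of (3) holds. By Proposition 1 the solution is unique. ∎

A signal with two coordinates already matches Theorem 1.

**Theorem 2** *For $n\ge8$ and $0<w\le c$, we have $B(n,w)\ge cnw^6$.*

Proof: Take two fair signs with correlation $\rho$, and replace each by zero independently with probability $1/2$. The result is a $(1/2,\rho)$-signal with $Ez_1z_2=\rho/4$. Apply Proposition 5 with $J=w/3$ and $\rho=cJ^3$.

The product $x_{11}x_{21}$ has mean $\rho/4$ under $P_{ML}$ and mean zero under $P_{PL}$. By Pinsker's inequality, the bias on these eight units is at least $\rho^2/32$. Now take $\lfloor n/8\rfloor$ independent copies, and let the remaining units be independent fair signs. Both fits factorize, so the biases add. ∎

## 5 Data with maximal bias

We now construct a signal with $\rho\to0$ whose correlations can only be reproduced by distributions of low entropy.

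The units sit on a sphere. The correlations force a configuration to have almost no harmonics of odd degrees $3,\dots,L$, and to have nearly the largest linear part that this permits. That linear part is small, which gives (9). Being nearly extremal, it still almost determines the configuration.

Three earlier ideas enter. The tension between a bounded function and its linear part underlies lower bounds for the Grothendieck constant of the complete graph (Alon et al., 2006). The extremal profile below solves a variant of Markov's moment problem (Krein and Nudelman, 1977). High harmonics act like independent noise on a sufficiently sparse set of points (Ghorbani et al., 2021).

We use the following standard facts (Atkinson and Han, 2012). Let $\omega$ be uniform on the unit sphere of $\mathbb R^d$, and put $s=\sqrt d\,\omega_1$. Let $Q_0=1,\ Q_1=s,\ Q_2,\dots$ be the orthonormal polynomials of $s$. Let $Y_k(v)\in\mathbb R^{\nu_k}$ list an orthonormal basis of the spherical harmonics of degree $k$, with $Y_1(v)=\sqrt d\,v$. Then $\|Y_k(v)\|^2=\nu_k\le d^k$, and

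$$Q_k(\sqrt d\,v^Tv')=\frac{Y_k(v)^TY_k(v')}{\sqrt{\nu_k}}=\sqrt{\nu_k}\,G_k(v^Tv'),\qquad G_k(t)=E\big(t+\mathrm i\sqrt{1-t^2}\,U\big)^k,\tag{12}$$

where $U$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

**Proposition 6** *Let $L\ge3$ be odd, $d>L$ and $0<\eta<1$. There is an odd polynomial $V=\sum_{k\le L}\gamma_kQ_k$ with $\gamma_1>0$ and $\Pr\{|V(s)|\le1\}=\eta$, such that $\phi=\operatorname{sign}(V)1_{|V|>1}$ satisfies*

$$E\phi Q_k=0\quad(k=0\text{ and }2\le k\le L+1),\qquad0<a:=E\phi Q_1\le C/\sqrt L.$$

*Moreover, $(EV^2)^{1/2}\le K:=(CL/\eta)^L$.*

Proof: Define the norm $\|V\|_*=\max\{E\phi V:\ |\phi|\le1,\ E|\phi|\le1-\eta\}$. For a nonconstant polynomial $V$, the variable $|V(s)|$ has no atoms. The maximizing $\phi$ is therefore unique: it equals $\operatorname{sign}V$ where $|V|$ exceeds its $\eta$-quantile, and zero elsewhere. Hence the norm is differentiable at $V$, with derivative $E\phi Q_k$ in the direction $Q_k$.

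Minimize $\|V\|_*$ over odd polynomials of degree at most $L$ with $\gamma_1=1$. Stationarity and the oddness of $\phi$ give the orthogonality relations, and thus $a=\|V\|_*>0$. Comparison with the admissible polynomial $s^L/Es^{L+1}$ gives

$$a\le\frac{E|s|^L}{Es^{L+1}}\le(Es^{L+1})^{-1/(L+1)}\le\frac C{\sqrt L}.$$

Here we used $Es^{2k}=(2k-1)!!\prod_{j<k}d/(d+2j)\ge(k/2e)^k$ for $2k\le d$.

Now rescale $V$ so that the quantile is 1. Carbery and Wright (2001) proved that, under any log-concave law, a polynomial of degree at most $L$ satisfies $\Pr\{|V|\le1\}\le CL(EV^2)^{-1/(2L)}$. The law of $s$ is log-concave, so the last claim follows. ∎

Write $H$ for entropy and $H_2$ for the binary entropy function, both in nats.

**Proposition 7** *Fix $0<\eta<1/10$. As $N\to\infty$, there are $(\eta',\rho)$-signals of length $N$, with $\eta'\to\eta$ and $\rho=O((\log N)^{-0.245})$, that have the following property. Every distribution $q$ on $\{-1,+1\}^N$ with $E_qx_ix_j=Ez_iz_j$ for all $i\ne j$ satisfies*

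$$H(q)\le(H_2(5\eta)+o(1))N.$$

Proof: Choose an odd $L\sim(\log N)^{0.49}$, and put $d=\lfloor N^{1/(L+1)}\rfloor$ and $\tau=d^{-1/4}$. For large $N$ we have $d^{L+1}\le N\le2d^{L+1}$. Since $\log d\sim(\log N)^{0.51}$, both $K$ and $(C\log N)^{L+2}$ are $d^{o(1)}$.

Given unit vectors $v_1,\dots,v_N$, write $s_i(\omega)=\sqrt d\,\omega^Tv_i$. To generate $\mathbf z$, draw a uniform $\omega$ and set $z_i=\phi(s_i(\omega))$. Then replace each $z_i$, independently with probability $\tau$, by a fair sign. This law is symmetric, and $\eta'=(1-\tau)\eta$.

Let $\hat{\mathbf z}$ be $\mathbf z$ with its zeros also replaced by independent fair signs. For a sign vector $\mathbf x$, define

$$F_k(\mathbf x)=\frac1N\sum_ix_iY_k(v_i),\qquad R(\mathbf x)^2=\sum_{k=3,5,\dots,L}\|F_k(\mathbf x)\|^2.$$

Let $\mathcal N$ be a $1/d$-net of the sphere with at most $(3d)^d$ points, and put $\alpha=\gamma_1a=E\phi V$.

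*Choice of the points.* We claim that the $v_i$ can be chosen so that

$$|v_i^Tv_j|\le C\sqrt{(\log N)/d}\qquad(i\ne j),\tag{13}$$

$$\frac1N\sum_i\max\{|V(s_i(\omega))|,1\}\le\alpha+2\eta\qquad(\omega\in\mathcal N),\tag{14}$$

$$E\{\|F_1(\hat{\mathbf z})-(1-\tau)a\omega\|^2+R(\hat{\mathbf z})^2\}\le2L/d.\tag{15}$$

Draw them independently and uniformly. Concentration on the sphere gives (13) with probability tending to one.

The summands in (14) have mean $\alpha+\eta$ and second moment at most $K^2+1$. By (12), they are bounded by $K\sqrt{Ld^L}\le K\sqrt{LN/d}$. For large $N$, Bernstein's inequality bounds the failure probability at one $\omega$ by $e^{-\sqrt N}$. Since $\log|\mathcal N|=o(\sqrt N)$, (14) also holds with probability tending to one.

Given $\omega$, the vectors $\hat z_iY_k(v_i)$ are independent and have squared norm $\nu_k$. By (12), their mean is $(1-\tau)(E\phi Q_k)Y_k(\omega)/\sqrt{\nu_k}$. So the left side of (15), averaged over the points, is at most $Ld^L/N\le L/d$. Thus (15) holds with probability at least $1/2$. We fix points satisfying all three conditions.

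*Verification of (9).* The density of $s$ is bounded by an absolute constant, so $E\{|s|1_{\phi=0}\}\ge c\eta^2$. Put

$$\psi(s)=\beta\operatorname{sign}(s)1_{\phi(s)=0},\qquad\beta=\frac a{E\{|s|1_{\phi=0}\}}=O(L^{-1/2}).$$

Then $\chi=\phi-\psi$ is orthogonal to $Q_1$, and $|\chi|\le1$ for large $N$. Let $r_i=\psi(s_i(\omega))$ if coordinate $i$ was not replaced, and $r_i=0$ otherwise. Thus $|r_i|\le\beta1_{z_i=0}$. For $j\ne i$, (12) and Proposition 6 give

$$E\{(z_i-r_i)z_j\}=(1-\tau)^2\sum_{k\ge L+2}(E\chi Q_k)(E\phi Q_k)\,G_k(v_i^Tv_j).$$

The complex number in the formula for $G_k$ has modulus at most $\min\{1,|t|+|U|\}$. Hence, for $k\ge L+2$,

$$|G_k(t)|\le E(|t|+|U|)^{L+2}\le\big(|t|+C\sqrt{L/d}\big)^{L+2}.$$

By (13) and Cauchy–Schwarz, every $\mathbf u$ with $u_i=0$ therefore satisfies

$$E\{(z_i-r_i)\,\mathbf u^T\mathbf z\}\le\sqrt N\Big(\frac{C\log N}d\Big)^{(L+2)/2}\|\mathbf u\|=d^{-1/2+o(1)}\|\mathbf u\|.\tag{16}$$

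Now condition on $\omega$, on $z_i$, and on the set $S$ of replaced coordinates. By symmetry of the fresh signs and Khintchine's inequality, the conditional mean of $|\mathbf u^T\mathbf z|$ is at least $c\|\mathbf u_S\|\ge c\|\mathbf u_S\|^2/\|\mathbf u\|$. Averaging gives

$$E\{|\mathbf u^T\mathbf z|1_{z_i=0}\}\ge c\eta'\tau\|\mathbf u\|.$$

Together with (16), this proves (9) with $\rho=\beta+d^{-1/4+o(1)}=O(L^{-1/2})$.

*The entropy bound.* For a sign vector $\mathbf x$, choose $\omega(\mathbf x)\in\mathcal N$ with $\omega(\mathbf x)^TF_1(\mathbf x)\ge(1-1/d)\|F_1(\mathbf x)\|$. Put $V_i=V(s_i(\omega(\mathbf x)))$ and $X=(1-1/d)\gamma_1\|F_1(\mathbf x)\|$. By (12) and Cauchy–Schwarz,

$$\frac1N\sum_ix_iV_i\ge X-KR.$$

Let $\Delta$ be the fraction of indices with $x_i\ne\operatorname{sign}V_i$, taking $\operatorname{sign}0=1$. The indicator of such a disagreement is at most $\max\{|V_i|,1\}-x_iV_i$. So by (14), every $\mathbf x$ satisfies

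$$0\le\Delta\le\alpha+2\eta-X+KR.\tag{17}$$

The functions $X^2$ and $R^2$ are quadratic forms in $\mathbf x$. They therefore have the same means under $q$ as at $\hat{\mathbf z}$. Since $\alpha\le\gamma_1\le K=d^{o(1)}$, (15) gives

$$E_qX^2=\alpha^2+o(1),\qquad KE_qR=o(1),\qquad KE_q\{XR\}=o(1).$$

Multiplying (17) by $X$ and averaging, we obtain $(\alpha+2\eta)E_qX\ge\alpha^2-o(1)$. Hence $E_qX\ge\alpha-2\eta-o(1)$. Averaging (17) itself now gives $E_q\Delta\le4\eta+o(1)\le5\eta$.

The vector $\mathbf x$ is determined by $\omega(\mathbf x)$ and the $N$ indicators of disagreement. Subadditivity and concavity of entropy yield $H(q)\le\log|\mathcal N|+NH_2(5\eta)$. ∎

Combining this with Proposition 5 gives the main result.

**Theorem 3** *There are data distributions on $\{-1,+1\}^n$ whose pseudolikelihood estimates have width at most $(\log n)^{-1/13}$, and for which, as $n\to\infty$,*

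$$-E\log P_{ML}=o(n),\qquad-E\log P_{PL}=(\log2+o(1))\,n.$$

*Consequently, $B(n,w)=(\log2+o(1))n$ whenever $(\log n)^{-1/13}\le w=o(1)$.*

Proof: Fix $\eta$, and put $N=\lfloor n/4\rfloor$ and $J=\frac13(\log n)^{-1/13}$. Since $3/13<0.245$, the signal of Proposition 7 has $\rho=o(J^3)$. Proposition 5 therefore applies for large $n$. Add up to three independent fair units. The pseudolikelihood estimate then has width $3J$.

The fit $P_{ML}$ exists and has the first and second moments of the data. For each $a$, its marginal on $(x_{1a},\dots,x_{Na})$ satisfies the hypothesis of Proposition 7. Hence

$$-E\log P_{ML}=H(P_{ML})\le(H_2(5\eta)+o(1))\,n.$$

Letting $\eta$ tend to zero slowly enough gives the first estimate.

Every machine of width at most $w$ satisfies $|\log P(\mathbf x)+n\log2|\le2nw$ for all $\mathbf x$. This gives the second estimate, and also $B(n,w)\le n\log2+2nw$. Since $B(n,w)$ is nondecreasing in $w$, the last claim follows. ∎

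## 6 Connection to contrastive divergence and mixing

Consider contrastive divergence (Hinton, 2002) with one Gibbs update at a uniformly chosen unit. Hyvärinen (2006) showed that its expected update vanishes exactly when (3) holds. All three theorems therefore apply to its fixed point. Theorem 1 accounts, at weak coupling, for the small biases reported by Carreira-Perpiñán and Hinton (2005), and Theorem 3 shows that small bias is not a general rule. The bounds of Fischer and Igel (2011) concern a different quantity, the error of the gradient at given parameters.

The data in Proposition 5 satisfy the unsymmetrized equations $E\varepsilon_ix_j=0$ for all distinct units. So Theorems 2 and 3 also hold when each unit is fitted by its own logistic regression.

Koehler et al. (2023) showed that a fitted model satisfying approximate tensorization of entropy, a strong form of rapid mixing, is close to the data whenever its conditionals are close to those of the data. One might hope for a relative version, in which a rapidly mixing machine with the best pseudolikelihood in the family has nearly the best likelihood in the family. Theorem 3 rules this out. There, $P_{PL}$ is a product of blocks of at most four units, with couplings tending to zero. The data are also close to the family per unit, since $\mathrm{KL}(p\,\|\,P_{ML})\le-E\log P_{ML}=o(n)$.

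## 7 Conclusion

On arbitrary data, the worst-case bias of pseudolikelihood is of order $nw^6$ when $n\ge8$ and the bound $w$ on the fitted width is at most $c(\log n)^{-1/2}$. At width $(\log n)^{-1/13}$, pseudolikelihood can return an essentially uniform model for data that another Boltzmann machine encodes in $o(n)$ bits.

The example needs a dimension exponential in a power of $1/w$, and Theorem 1 shows that this is unavoidable. We have not located the transition between the two powers of $\log n$. We also do not know whether contrastive divergence with a full sweep of Gibbs updates can fail in the same way.
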